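# On the time needed for central placements of several new vertices

Claude

*Autonomous unpublished manuscript*

**Keywords:** Weighted sum of distances, Safety distance, Exponential Time Hypothesis, Parameterized complexity

**Abstract.** A planar point set is to be extended by $m$ new vertices that respect given safety distances and minimize a weighted sum of Manhattan distances. Enumeration takes $f(m)N^{O(m)}$ time, where $N$ is the binary input length. We show that the exponent cannot be reduced to $o(m)$ under the Exponential Time Hypothesis, even if all weights and all safety distances equal 1. The bound also holds if the old vertices keep the unit safety distance among themselves, the weights are 0 or 1, and the new vertices interact along a path. With both unit weights and such separated old vertices, the problem is fixed-parameter tractable for polynomially bounded coordinates.

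## 1. Introduction

Suppose that $n$ vertices occupy fixed points of the plane with the Manhattan metric, and that $m$ further vertices must be added. Every pair involving a new vertex has a weight and a safety distance. We look for positions that respect the safety distances and minimize the weighted sum of distances, called the *spread*.

Damaschke, Ekstedt and Salman [1] introduced this problem, MinSpread, as a model for adding machines to a factory hall. They proved NP-completeness, solved the case $m=1$ in $O(n^2)$ time, and proposed to study the complexity parameterized by $m$. We ask how far their algorithm can be extended: must the exponent grow with $m$, and how fast?

Without safety distances the problem reduces to minimum cuts [11]. Location problems with forbidden regions have a long history [3], and their version with several facilities is APX-hard in the Manhattan metric [6]. We are not aware of an earlier lower bound for MinSpread in terms of $m$. A nearby result is the W[1]-hardness of selecting $m$ disjoint unit squares from a given set [7]. That problem, however, can be solved with exponent $O(\sqrt m)$ [9]. Unit weights have been studied on the grid without old vertices, where an optimal set of $m$ points can be computed in $O(m^{7.5})$ time [2].

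Our results are as follows. The lower bounds on running times assume the Exponential Time Hypothesis (ETH).

In Section 3 we rule out time $f(m)N^{o(m)}$, which matches plain enumeration up to a constant factor in the exponent. The weights in this construction are 0 and 1, and the new vertices interact along a path, as in a production line. The old vertices keep the unit safety distance among themselves.

Section 4 contains the main result: the same bound holds when *all weights and all safety distances are 1*. An instance is then just a point set and a number $m$. The new vertices are interchangeable and all pairs interact, so no structure can be stored in the weights. Here the old vertices are distinct but may be close to each other, as the problem allows. Both constructions borrow two devices from the NP-completeness proof in [1]: old vertices block unwanted positions, and corners of rectangles confine the new vertices.

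In Section 5 we examine the limits of these results. If the coordinates are written in unary, the unit case remains NP-hard and W[1]-hard, and it is equivalent to binary constraint satisfaction with $O(m)$ constraints. If the old vertices are at least 1 apart and the coordinates are polynomially bounded, the unit case becomes fixed-parameter tractable.

## 2. Notation

We write $\|\cdot\|$ for the Manhattan norm. Following [1], the old vertices $P_1,\dots,P_n$, $n\ge1$, are called *placed*, and the new vertices $Q_1,\dots,Q_m$ are called *unplaced*.

**MinSpread**
*Given:* the points $P_i$, non-negative weights $w_{ij},u_{ij}$, and safety distances $r_{ij},s_{ij}$.
*Find:* points $Q_j$ with $\|P_i-Q_j\|\ge r_{ij}$ and $\|Q_i-Q_j\|\ge s_{ij}$ that minimize
$$\sum_{i,j}w_{ij}\|P_i-Q_j\|+\sum_{i<j}u_{ij}\|Q_i-Q_j\|.$$

Hardness refers to deciding whether the spread can be at most a given threshold $T$. Numbers are rational and, unless stated otherwise, written in binary. The input length is $N$, and $f$ stands for an arbitrary function.

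An instance is *uniform* if all weights and safety distances are 1. It is *separated* if the placed vertices have pairwise distances at least 1. When the safety distances are 1, a placed vertex *forbids* all points at distance less than 1 from it. A point that is not forbidden is *valid*.

Our reductions start from the following problem.

**ListSum**
*Given:* variables, each with a non-empty finite list of integers, and equations, each stating that some non-empty set of variables has sum zero.
*Find:* values from the lists that satisfy all equations (or report that none exist).

The *size* of an instance is the number of variables plus the number of their occurrences in equations. The integer $U\ge1$ bounds the absolute values in the lists. The case of one equation with $k$ variables is $k$-SUM.

ETH says that, for some $\epsilon>0$, 3-SAT with $\nu$ variables cannot be solved in $O(2^{\epsilon\nu})$ time. One may assume that there are $O(\nu)$ clauses [4]. The next two lemmas are standard; for the first, see Pătraşcu and Williams [10].

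**Lemma 1.** *Under ETH there is $c>0$ such that, for every sufficiently large fixed $k$, $k$-SUM cannot be solved in $O(N^{ck})$ time.*

**Proof.** The textbook reduction turns a formula with $O(\nu)$ clauses into a Subset Sum instance with at most $C\nu$ numbers of $O(\nu)$ bits, for a constant $C$. Split the numbers evenly into $k-1$ groups and list the subset sums of each group. The last list holds the negated target. For $k\ge3$, this takes $O(2^{2C\nu/k})$ time and space. Take $c=\epsilon/(2C)$. □

Thus, a polynomial-time reduction from $k$-SUM with $m=O(k)$ rules out time $f(m)N^{o(m)}$.

**Lemma 2.** *MinSpread can be solved in $f(m)\,n^{2m}N^{O(1)}$ time. If the given coordinates and safety distances are integers, then some optimal placement has coordinates with a common denominator at most $4^m$.*

**Proof.** For every pair involving an unplaced vertex, with coordinate differences $\Delta x,\Delta y$ and safety distance $r$, take the hyperplanes $\Delta x=0$, $\Delta y=0$ and $\pm\Delta x\pm\Delta y=r$ in $\mathbb R^{2m}$. The feasible set is a union of closed faces of their arrangement. These faces contain no lines, and on each of them the spread is affine and non-negative. Hence some vertex of the arrangement is optimal, and we can try all sets of $2m$ hyperplanes. Each normal vector has Euclidean length at most 2, so the second claim follows from Cramer's rule and Hadamard's inequality. □

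## 3. A hardness result for paths

**Theorem 3.** *Under ETH, MinSpread cannot be solved in $f(m)N^{o(m)}$ time, even on separated instances with coordinates of absolute value $O(n)$, where all safety distances are 1, all weights are 0 or 1, and the pairs of unplaced vertices with weight 1 form a path.*

**Proof.** Consider a $k$-SUM instance with lists $a_{i,1},\dots,a_{i,t}$, where entries are repeated to make the lengths equal. The path will form a staircase whose steps accumulate the chosen numbers. Put
$$m=2k,\qquad \varepsilon=\frac1{20kU},\qquad L=\frac{3(t+1)}2,\qquad K=2t+10,$$
and let $A_j=(K\lfloor j/2\rfloor,K\lceil j/2\rceil)$ for $0\le j\le m+1$. We put placed vertices at $A_0$ and $A_{m+1}$, and call them $Q_0$ and $Q_{m+1}$ for convenience. For $1\le j\le m$ we place the following vertices, in coordinates $(\xi,\eta)$ relative to $A_j$:

- two *corners* $(-1/10,0)$ and $(1/10,L)$, which span a rectangle $R_j$;
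- a *counterweight*, at $(-2,L)$ for odd $j$ and at $(2,0)$ for even $j$;
- for $b=1,\dots,t$, two *blockers* $(-1/2,h_b-1/2)$ and $(1/2,h_b+1/2)$, where $h_b=3b/2$ if $j=2i-1$, and $h_b=3b/2+\varepsilon a_{i,b}$ if $j=2i$.

The pairs $(Q_j,Q_{j+1})$ get weight 1, and so do the pairs of $Q_j$ with its own corners and counterweight. All other weights are 0. Consecutive numbers among $0,h_1,\dots,h_t,L$ differ by at least $1.4$ and at most $1.6$, and the groups for different $j$ are far apart. Hence the instance is separated.

We claim that the valid points of $R_j$ are exactly those on the lines $\xi+\eta=h_b$. Fix $\xi$ with $|\xi|\le1/10$. The $b$-th pair of blockers forbids the interval $h_b+\xi-1<\eta<h_b+\xi+1$, except for the single value $\eta=h_b-\xi$. Consecutive intervals overlap, and the corners forbid the rest of $[0,L]$. An exceptional value lies in no other interval and is at least $1.3$ away from $0$ and $L$. This proves the claim.

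Write $Q_j=(x_j,y_j)$. The terms of the spread have the following lower bounds:

- $\|Q_j-Q_{j-1}\|$ is at least $y_j-y_{j-1}$ for odd $j$, and at least $x_j-x_{j-1}$ for even $j$.
- The distance from $Q_j$ to its counterweight $(x,y)$ is at least $(x_j-x)+(y-y_j)$ for odd $j$, and at least $(x-x_j)+(y_j-y)$ for even $j$.
- The distances from $Q_j$ to its two corners sum to at least $L+1/5$.

In the sum of these bounds all unknown coordinates cancel, leaving a constant $T$. The spread equals $T$ if and only if $Q_j\in R_j$ for $1\le j\le m$, and the segment $Q_{j-1}Q_j$ is vertical for odd $j$ and horizontal for even $j$.

Consider a feasible placement of this kind. Since $Q_{2i-1}$ and $Q_{2i}$ have equal heights, they lie on lines with the same index $b(i)$. Therefore $\xi_{2i}=\xi_{2i-1}+\varepsilon a_{i,b(i)}$. The vertical segments give $\xi_1=0$, $\xi_{2i+1}=\xi_{2i}$ and $\xi_m=0$. Hence $\sum_i a_{i,b(i)}=0$.

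Conversely, a solution of $k$-SUM defines numbers $\xi_j$ by the same recursion. As $|\xi_j|\le1/20$, the points with these abscissas on the chosen lines form a feasible placement with spread $T$. Now apply Lemma 1. □

## 4. Placing several vertices with unit weights and unit safety distances

### 4.1. The problem and a normal form

With unit weights, moving a vertex slightly to the right changes the spread at a rate equal to the number of vertices on its left minus the number on its right. Distant vertices let us tune these rates, but the rates necessarily increase from left to right.

We will represent a variable by the common height of some vertices. An equation will be a zigzag of vertices at unit distances, squeezed between two fixed ends. The zigzag must be able to change its shape at no cost, and the following normal form reconciles this with increasing rates.

A ListSum instance is *graded* if it comes with these data:

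- Every variable $v$ has a *sign* $\sigma_v=\pm1$ and a positive integer *level* $\ell_v$. The levels are distinct.
- Every equation is written as a sequence $v_1,\dots,v_p$ of variables whose signs alternate. It has a *block* of consecutive positive integers $c_0,\dots,c_{p+1}$ such that
$$\ell_{v_i}-\ell_{v_{i+1}}=c_i+c_{i+1}\qquad(1\le i<p).\tag{1}$$
- The blocks are pairwise disjoint.

The signs only serve the layout. Each equation still says that the plain sum of its variables is zero.

**Lemma 4.** *A ListSum instance of size $k$ can be transformed in polynomial time into an equivalent graded instance of size $O(k)$, with the same $U$, whose levels and block entries are $O(k^3)$.*

**Proof.** Let $z_1,z_2,\dots$ be the variables, and put $C=4k$ and $B=2kC^2+2$. For every equation with $p$ variables, reserve a block of $2p+1$ integers beginning with an odd number. These blocks fit disjointly into $[1,C]$.

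For every inner entry $c$ of such a block, create a variable $u_c$ with sign $(-1)^c$ and level $B-c^2$. Associate the $p$ even entries with the $p$ variables of the equation. For even $c$, let $u_c$ have the negated list of its associated variable. For odd $c$, let it have the list $\{0\}$. Replace the equation by $\sum_c u_c=0$. Condition (1) holds because $(c+1)^2-c^2=c+(c+1)$.

Give $z_v$ the sign $-1$ and the level $B-1-2vC^2$. All levels are now positive and distinct. Whenever $c$ is associated with $z_v$, add the equation $u_c+z_v=0$ with the block $a-1,a,a+1,a+2$, where $a=vC^2-c^2/2$. The levels differ by $2a+1$, as (1) requires.

For fixed $v$, the numbers $a$ differ by at least 6. Their blocks lie in $[vC^2-C^2/2-1,\,vC^2]$, which is above both $C$ and $(v-1)C^2$. Hence all blocks are disjoint. Substituting the values of the $u_c$ recovers the original equations. □

### 4.2. Preparations

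Fix a graded instance. For every equation $v_1,\dots,v_p$ we create a *chain* of $p+2$ *sites*, with the labels $c_0,\dots,c_{p+1}$. The first and the last site are *anchors*. The others are *links*, and they belong to $v_1,\dots,v_p$, respectively. Every variable also gets one or two sites called *selectors*, such that its total number of sites is odd. Selectors are labeled by the next integers beyond all blocks.

Let $m$ be the number of sites, and let $M$ be the largest label or level. Let $n_0$ be $5m$ plus twice the sum, over all selectors, of the lengths of their variables' lists. Define
$$D=2n_0,\qquad \Lambda=4DM,\qquad \delta=\frac1{100M},\qquad \rho=\frac\delta4,\qquad \varepsilon=\frac{\rho}{10\Lambda^2U}.$$
For a site $j$ with label $c$ put $G_j=Dc$, and for a variable $v$ put $H_v=\Lambda+D\ell_v$. These will be the rates. They are even integers with $D\le G_j\le\Lambda/4$ and $\Lambda<H_v\le2\Lambda$.

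Number the sites by increasing labels. Site $j$ gets a position $(X_j,Y_j)$, where $Y_j=\sigma_v\ell_v\delta$ if it belongs to $v$, and $Y_j=0$ for anchors. Let $X_1=0$ and
$$X_{j+1}-X_j=\begin{cases}1-|Y_j|-|Y_{j+1}|&\text{if both sites are in the same chain,}\\ 11/10&\text{otherwise.}\end{cases}$$
Thus $|Y_j|\le0.01$, and the horizontal gaps are between $0.98$ and $1.1$.

The *local coordinates* $(\xi,\eta)$ at site $j$ denote the point $(X_j+\xi,\,Y_j+\sigma\eta)$, where $\sigma$ is the sign of its variable, and $\sigma=1$ for anchors. The *hole* of the site is the set $|\xi|+|\eta|\le\rho_j$, where $\rho_j=0$ for anchors and $\rho_j=\rho$ otherwise. The *column* of site $j$ is the strip $|x-X_j|\le\rho$, and the *row* of variable $v$ is the strip $|y-\sigma_v\ell_v\delta|\le\rho$. The rows are disjoint and avoid the $x$-axis. The *box* is $[X_1-1/2,X_m+1/2]\times[-1/2,1/2]$.

Around every site we place a *frame* of four vertices, with local coordinates $(\pm1/3,\pm(2/3+\rho_j))$.

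**Lemma 5.** *The frames forbid every point of the box outside the holes. No frame forbids a point of its own hole.*

**Proof.** Every point of the box has $|\xi|\le0.55$ and $|\eta|\le0.51$ at some site $j$. Its distance to the nearest vertex of that frame is
$$\bigl||\xi|-1/3\bigr|+2/3+\rho_j-|\eta|.$$
For $|\xi|>1/3$ this is less than 1. For $|\xi|\le1/3$ it equals $1+\rho_j-|\xi|-|\eta|$. □

Next we give the hole of each selector a jagged floor, with one valley per list entry. The difficulty is that the vertices shaping the floor also contribute to the spread, while all valleys must be exactly equally good.

Consider a selector $j$ of a variable $v$ with list $a_1>\dots>a_t$. Write $G=G_j$ and $H=H_v$, and put $g_i=G+4i-2t-2$ for $1\le i\le t$. Since $2t<D$, we have $0<g_i<\Lambda/2$. For $i<t$ let $d_i=\Lambda(a_i-a_{i+1})$, and divide with remainder:
$$(H-1)d_i=(g_i+1)b_i+e_i,\qquad 0\le e_i\le g_i.\tag{2}$$
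Then $2d_i\le b_i\le2\Lambda d_i$ and $e_i<d_i$. The *valleys* are the points with local coordinates $(\alpha_i,\beta_i)$, where
$$\alpha_1=0,\qquad \alpha_{i+1}=\alpha_i+b_i\varepsilon,\qquad \beta_i=\Lambda\varepsilon a_i.$$
They lie in the hole, since $\alpha_i+|\beta_i|\le5\Lambda^2U\varepsilon=\rho/2$.

Let $\zeta(\xi)=\min_i(\beta_i+|\xi-\alpha_i|)$. As $b_i>d_i$, the graph of $\zeta$ passes through all valleys. Between valleys $i$ and $i+1$ it has one *peak*, at $\xi=\alpha_{i+1}-(b_i+d_i)\varepsilon/2$. We also regard its points at $\xi=-1/10$ and $\xi=\alpha_t+1/10$ as peaks. We place $2t$ vertices:

- a *blocker* at $(\xi',\eta'-1)$ for every peak $(\xi',\eta')$;
- a *corrector* at $(\alpha_{i+1}-e_i\varepsilon/2,\,3)$ for every $i<t$.

All but the two outer blockers are in the column of the selector. Define
$$\gamma(\xi)=G\xi+\sum_{\xi'}|\xi-\xi'|,$$
where $\xi'$ runs through the abscissas of these $2t-2$ vertices.

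**Lemma 6.** *A point of the selector's hole is forbidden by its blockers if and only if $\eta<\zeta(\xi)$. On the rest of the hole we have $\gamma(\xi)-\gamma(0)+H\eta\ge H\beta_1$, with equality exactly at the valleys.*

**Proof.** Within the hole, the blocker of the peak $(\xi',\eta')$ demands $\eta\ge\eta'-|\xi-\xi'|$. The right-hand side is at most $\zeta(\xi)$, because $\zeta$ has slopes $\pm1$. Equality holds for the peak on the same linear piece as $\xi$. This proves the first claim.

Every interval $(\alpha_i,\alpha_{i+1}]$ contains the abscissas of one blocker and one corrector. Hence $\gamma$ has slope $g_i$ immediately to the right of $\alpha_i$, and each of these two vertices raises the slope by 2. By (2),
$$\gamma(\alpha_{i+1})-\gamma(\alpha_i)=\varepsilon\bigl(g_ib_i+(b_i+d_i)+e_i\bigr)=\varepsilon Hd_i=H(\beta_i-\beta_{i+1}).$$
So $\gamma(\xi)+H\eta$ has the same value at all valleys.

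If $\eta\ge\zeta(\xi)$, then $|\xi-\alpha_i|\le\eta-\beta_i$ for some $i$. All slopes of $\gamma$ lie in $[g_1,g_t]$, hence
$$\gamma(\xi)+H\eta\ \ge\ \gamma(\alpha_i)+H\beta_i+(H-g_t)(\eta-\beta_i).$$
Since $H>g_t$, the last term is positive unless $(\xi,\eta)=(\alpha_i,\beta_i)$. □

Every vertex placed so far has $|y|\ge0.65$ and is horizontally within $1/3$ of its site. It is therefore more than $0.6$ away, in each coordinate, from the holes of all other sites, and forbids nothing there. Correctors are far from all holes.

Imagine the unplaced vertices on the sites, so that there are $n_0$ vertices altogether. The *balance* of a column is the number of vertices to its left minus the number to its right. The balance of a row is the number of vertices below it minus the number above it.

**Lemma 7.** *We can add $O(\Lambda)$ placed vertices at distinct points, outside all columns and rows and at distance at least 4 from the box, such that column $j$ gets balance $G_j$ and row $v$ gets balance $\sigma_vH_v$.*

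**Proof.** We first choose the coordinates for each axis separately. Let $I_1,\dots,I_h$ be the strips in increasing order, and let $\Delta_i$ be the desired balance of $I_i$ minus its present balance. Desired balances increase by at least $D=2n_0$ from strip to strip, while present balances have absolute value at most $n_0$. Hence $\Delta_1\le\dots\le\Delta_h$ and $|\Delta_i|\le3\Lambda$. Every strip contains an odd number of vertices, so $\Delta_i\equiv n_0-1\pmod2$.

Let $E=6\Lambda+n_0-1$. Take $(\Delta_{i+1}-\Delta_i)/2$ *inner* coordinates midway between $I_i$ and $I_{i+1}$. Take $(E+\Delta_1)/2$ *outer* coordinates before all strips, and $(E-\Delta_h)/2$ after them. On either side, the outer coordinates are consecutive integers that start at distance between 4 and 5 from the projection of the box. These are $E$ coordinates in total, and they change the balance of $I_i$ by
$$(E+\Delta_i)/2-(E-\Delta_i)/2=\Delta_i.$$

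On each axis, at most $3\Lambda\le E/2$ coordinates are inner. Thus we can pair the $x$-coordinates with the $y$-coordinates such that every pair contains an outer coordinate. The pairs are the new vertices. □

### 4.3. The reduction

**Theorem 8.** *Under ETH, uniform MinSpread cannot be solved in $f(m)N^{o(m)}$ time, even if the placed vertices occupy distinct points with coordinates of absolute value $O(n)$.*

*More precisely, ListSum of size $k$ reduces in polynomial time to such instances with $m=O(k)$. All coordinates are multiples of $1/q$, where the integer $q$ is polynomially bounded in $k$, $U$ and the total length of the lists.*

**Proof.** Apply Lemma 4 and the construction of Section 4.2. Let $S$ be the spread obtained by putting the unplaced vertices on the sites, regardless of feasibility. Let $T_0$ be $S$ plus the sum of the numbers $H\beta_1$ of all selectors.

To confine the vertices to the box, let $W=\lceil|T_0|\rceil+1$. Take the first $W$ integers $h$ that exceed the absolute values of all coordinates used so far. For each $h$, place *wall vertices* at the corners of the two rectangles
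$$[X_1-1/4,\,X_m+1/4]\times[-h,h]\qquad\text{and}\qquad[-h,h]\times[-1/4,1/4].$$
Let $\Pi$ be the sum of all their perimeters, and set $T=T_0+m\Pi$.

The distances from a point to the four corners of a rectangle sum to the perimeter plus four times its distance to the rectangle. Hence the walls contribute exactly $\Pi$ for a vertex in a hole, at least $\Pi$ for any vertex, and more than $\Pi+W$ for a vertex outside the box. In a feasible placement with spread at most $T$, all unplaced vertices are therefore in the box. By Lemma 5 they are in holes. There are $m$ holes, each of diameter less than 1, so every hole contains exactly one vertex.

Consider any placement with one vertex in each hole, and let $(\xi_j,\eta_j)$ be the local coordinates. The order of any two vertices along either axis is fixed, with two exceptions: a selector's vertex can pass the placed vertices in its column, and the vertices in a row can pass each other. By Lemma 7, the spread minus $T$ equals
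$$\sum_{\text{links}}(G\xi+H\eta)\;+\sum_{\text{selectors}}\bigl(\gamma(\xi)-\gamma(0)+H\eta-H\beta_1\bigr)\;+\sum_{\substack{i<j\\ \text{in one row}}}|\eta_i-\eta_j|,\tag{3}$$
where each term uses the data of its own site.

We rewrite the first sum chain by chain. Index the sites of a chain by $0,\dots,p+1$, and write $G_i,H_i$ for the rates of link $i$. The anchors have $\xi=\eta=0$. Since the signs alternate, the vertical distance between consecutive vertices is the sum of their distances to the $x$-axis. Hence vertices $i$ and $i+1$ have distance $1+\omega_i$, where
$$\omega_i=\xi_{i+1}-\xi_i+\eta_i+\eta_{i+1}.$$
Their safety distance demands $\omega_i\ge0$. All other pairs of holes are more than 1 apart.

Condition (1) gives $H_i-G_i=H_{i+1}+G_{i+1}$. Therefore the rules
$$\lambda_{i-1}=\frac{H_i+G_i}2,\qquad \lambda_i=\frac{H_i-G_i}2\qquad(1\le i\le p)$$
consistently define positive numbers $\lambda_0,\dots,\lambda_p$. Comparing coefficients, we get
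$$\sum_{i=1}^p(G_i\xi_i+H_i\eta_i)=\sum_{i=0}^p\lambda_i\omega_i,\qquad\qquad 2\sum_{i=1}^p\eta_i=\sum_{i=0}^p\omega_i.\tag{4}$$

By (4) and Lemma 6, all three sums in (3) are non-negative for a feasible placement. Its spread is thus at most $T$ if and only if:

(a) all $\omega_i$ vanish;
(b) the vertex of every selector is in a valley;
(c) the vertices in each row have the same $\eta$.

Suppose that this holds. By (b) and (c), all vertices of a variable $v$ have $\eta=\Lambda\varepsilon a_v$ for some entry $a_v$ of its list. By (a) and the second identity in (4), these entries satisfy all equations.

Conversely, let values $a_v$ solve the instance. Put $\eta=\Lambda\varepsilon a_v$ at all sites of $v$, and use the corresponding valleys for the selectors. In each chain define $\xi_0=0$ and $\xi_{i+1}=\xi_i-\eta_i-\eta_{i+1}$. The equation of the chain gives $\xi_{p+1}=0$, as the last anchor requires. Every link has $|\xi|+|\eta|\le(2m+1)\Lambda U\varepsilon\le\rho$. So all vertices are at valid points of their holes, and (a)–(c) hold.

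It remains to check the sizes. Since $|H\beta_1|<1$, the number $W$, and hence $n$, is polynomially bounded in $k$ and the total length of the lists, independently of $U$. The placed vertices are distinct, and their coordinates have absolute value $O(m+E+W)=O(n)$. All coordinates are multiples of $\varepsilon/6$, so $q=6/\varepsilon$ works. The reduction thus takes polynomial time, and Lemma 1 gives the lower bound. □

## 5. Two restrictions of the uniform problem

The hard instances of Theorem 8 have very precise coordinates, and some of their placed vertices are very close together. We now remove each of these features in turn.

Suppose that a uniform instance has its placed vertices in $[-R,R]^2$, for an integer $R\ge1$. The placement $Q_j=(R+j,0)$ is feasible, and its spread bounds $\|Q_j-P_1\|$ in every optimal placement. Hence all optimal placements lie in $[-A,A]^2$, for an integer $A$ that is polynomial in $n$, $m$ and $R$.

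An instance is *unary* if its coordinates have a common denominator $q$, and both $q$ and the numerators are written in unary. A *binary CSP* has variables with finite domains, and constraints that list the allowed pairs of values for two variables.

**Proposition 9.** *Binary CSP with $k$ constraints reduces in polynomial time to unary uniform MinSpread with $m=O(k)$. Conversely, a unary uniform instance can be transformed in $f(m)N^{O(1)}$ time into $f(m)$ binary CSPs with fewer than $7m$ constraints each, such that its threshold can be met if and only if one of them is satisfiable.*

**Proof.** We may assume that every CSP variable occurs in a constraint, that no constraint is empty, and that the domains are disjoint subsets of $\{0,\dots,h-1\}$. Let $\phi(a)=a+2ha^2$. The sum $\phi(a)+\phi(b)$ determines $a+b$ and $a^2+b^2$, and hence $\{a,b\}$. For every CSP variable $v$, create a variable $z_v$ whose list is the image of its domain under $\phi$. For every constraint $e$ on $u,v$, create the equation $z_u+z_v+z_e=0$. The list of $z_e$ contains $-\phi(a)-\phi(b)$ for all allowed pairs $(a,b)$. Since $U=O(h^3)$, Theorem 8 yields a unary instance of polynomial length.

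For the converse, guess the denominator $\Delta\le4^m$ that Lemma 2 provides after scaling by $q$. Scale the original instance by $r=q\Delta$. The safety distance is now $r$, and it suffices to consider valid integer points in $[-rA,rA]^2$.

Put $s_j=x_j+y_j$ and $t_j=x_j-y_j$. Guess four sorted orders: of the $x_j$, of the $y_j$, of the $2m$ numbers $s_j,s_j+r$, and of the $2m$ numbers $t_j,t_j+r$. Keep a guess only if every pair of indices can be named $i,j$ such that $s_i+r$ precedes $s_j$, or $t_i+r$ precedes $t_j$. Because $\|Q_i-Q_j\|=\max(|s_i-s_j|,|t_i-t_j|)$, a placement on valid points is feasible exactly if it weakly obeys some retained guess.

Given the orders, $\sum_{i<j}|x_i-x_j|=\sum_j(2\,\mathrm{rank}(x_j)-m-1)\,x_j$, and likewise for $y$. So the spread is a sum of $m$ integer terms, each depending on one vertex. The $j$-th CSP variable stores the point $Q_j$ and the sum of the first $j$ terms. Its domain has size $f(m)N^{O(1)}$. We need $m-1$ constraints for the partial sums and at most $6m-4$ for neighbors in the four orders. The first term and the threshold are built into the domains. □

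Since Clique is a binary CSP, unary uniform MinSpread is NP-hard and W[1]-hard. Marx [8] proved that, under ETH, binary CSP with $k$ constraints and domain size $h$ cannot be solved in $f(k)h^{o(k/\log k)}$ time for any computable $f$; see also [5]. This excludes time $f(m)N^{o(m/\log m)}$ for the unary problem and computable $f$. Any better upper or lower bound on the order of the exponent transfers between the two problems.

Finally, we combine the separation in Theorem 3 with the unit weights in Theorem 8. The coordinates may have arbitrary precision here.

**Proposition 10.** *Uniform separated instances with placed vertices in $[-R,R]^2$ can be solved in $f(m)(NR)^{O(1)}$ time, for a computable $f$.*

**Proof.** Fix an optimal placement. Let $\Phi(Z)$ be the sum of the distances from $Z$ to all $n+m$ vertices, and let $Q_1$ maximize $\Phi$ among the $Q_j$. Call a point *free* if it is at least 1 away from all vertices. We use the exchange argument of [2, Lemma 1]: moving $Q_1$ to a free point $Z$ cannot decrease the spread, so
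$$\Phi(Z)\ge\Phi(Q_1)+\|Z-Q_1\|.\tag{5}$$

Guess an integer point within distance 1 of $Q_1$, and make it the origin. Let $\theta=1/(8m)$. Round each coordinate of each $Q_j$ towards zero, to one of the numbers $0$ and $\pm(1+\theta)^i$, $i\ge0$. Guess the rounded points $\tilde Q_j$ as well. There are $O(A^2)\cdot O(m\log A)^{2m}\le f(m)A^3$ guesses.

If $a$ is rounded to $\tilde a$, then for all real $z$,
$$\bigl|(|z-a|-|a|)-(|z-\tilde a|-|\tilde a|)\bigr|\le2\theta|z|+2.$$
Indeed, by symmetry let $a\ge0$. The left-hand side vanishes for $z\le\tilde a$ and never exceeds $2(a-\tilde a)$. This is at most 2 if $a<1$, and at most $2\theta\tilde a$ otherwise.

Our guesses determine the function
$$\psi(Z)=\sum_i\|Z-P_i\|+\sum_j\bigl(\|Z-\tilde Q_j\|-\|\tilde Q_j\|\bigr)-\tfrac12\|Z\|.$$
With $\kappa=\sum_j\|Q_j\|$, the rounding estimate gives
$$\bigl|\psi(Z)+\tfrac12\|Z\|-\Phi(Z)+\kappa\bigr|\le\tfrac14\|Z\|+4m.$$
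Put $\mu=\Phi(Q_1)-\kappa+4m$. Then $\psi(Q_j)\le\mu$ for all $j$. By (5), every free point satisfies $\psi(Z)\ge\mu+\|Z\|/4-8m-1$. Hence a valid point with $\psi(Z)\le\mu$ is closer than 1 to some $Q_j$, or within distance $32m+4$ of the origin. These points meet at most $(75m)^2$ closed squares of the unit grid.

For each of the $O(A^2)$ relevant squares, compute the minimum of $\psi$ over its valid points. This takes polynomial time, as it suffices to test the vertices of an arrangement of $O(n+m)$ lines. Keep the $(75m)^2$ squares with the smallest minima. They include all squares with minimum at most $\mu$, so they contain all $Q_j$. Guess a square for each $Q_j$.

Since the instance is separated, only $O(1)$ placed vertices forbid points of any one square. Hence only $O(m^2)$ pairs can violate their safety distances. For each of them, guess one of the four inequalities $\pm\Delta x\pm\Delta y\ge1$. Minimizing the spread within the squares under these inequalities is a linear program. All its solutions are feasible placements, and for the correct guesses it yields an optimal one. □

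## 6. Further research

Under ETH, Lemma 2 and Theorem 8 determine the exponent up to a constant factor. We have not tried to optimize this factor, and we do not know whether it is smaller for uniform instances than for general ones.

Theorem 3 uses zero weights, whereas Proposition 10 needs equal weights. In between lie the separated instances with unit safety distances and positive weights of bounded ratio. The exchange argument does not apply directly there, because different new vertices value the same point differently.
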